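# Causal Disentanglement from Purely Observational Data: Polynomial-Time Recovery and the Curse of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal disentanglement seeks the latent causal variables behind observed data. Welch, Zhang and Uhler showed that when these variables follow a nonlinear additive Gaussian noise model and are mixed linearly, the observational distribution determines the layers of the latent graph. Their guarantee needs infinite data, and their algorithm solves nonconvex programs. We ask what it costs to learn the layers.

We show that the nonconvex program has an exact semidefinite relaxation for every graph. At any fixed depth, disentanglement then reduces in polynomial time to first-order score estimation. For polynomial mechanisms of fixed degree, this gives an end-to-end algorithm with polynomial time and sample size, without sparsity or genericity assumptions. Depth is a real obstruction. We prove that the worst-case minimax rate for separating the layers of height at least $k$ from the others is $N^{-2^{-\Theta(k)}}$, even in parametric families whose score is learnable at rate $N^{-1/2}$.

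## 1 Introduction

Two questions organize the study of causal disentanglement: which features of the latent model are identifiable, and whether they can be learned efficiently from finitely many samples. Most answers rely on interventions or on structural restrictions of the mixing map.

Welch, Zhang and Uhler [1] avoid both. For linearly mixed nonlinear additive Gaussian noise models, they identify each causal variable up to its own and upstream layers, and each noise variable up to its layer. The second question remained open. Their method needs second derivatives of the log-density and a global solver for nonconvex quadratic programs, and it has no finite-sample guarantee. With estimated scores on a four-node chain, their reported correlations with the true noise do not exceed $0.45$, even at $5\times10^4$ samples.

We show that the nonconvexity and the need for second-order estimation can both be removed. What cannot be removed is a loss of accuracy with depth. Upstream variables have the least ambiguity in the population, but in the worst case they are the hardest to estimate.

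**Contributions and Organization.** Section 2 defines the model. Section 3 states the main theorem, proves that the convex relaxation is exact, and gives two lower bounds. Section 4 presents the algorithm and its guarantees, and Section 5 discusses limitations. The appendices contain all proofs.

### 1.1 Related Work

**Finite-sample causal disentanglement.** Acartürk et al. [2] and Lee, Jin and Aragam [3] give error bounds under linear mixing, using interventional environments. Chen et al. [4] learn low-degree polynomial transformations of a Gaussian in a smoothed setting. To our knowledge, neither a polynomial-time guarantee nor a minimax lower bound was known for the model of [1]. Minimax exponents that decay with model size also occur in finite mixtures [5], where the decay is inverse linear in the number of components.

| | Data | Causal variables | Guarantee |
|---|---|---|---|
| [2, 3] | Interventional | Latent | Finite-sample bounds |
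| [7] | Observational | Observed | Finite-sample bounds |
| [1] | Observational | Latent | Identifiability |
| **This work** | Observational | Latent | Polynomial time at fixed depth; lower bounds |

**Score matching in causal discovery.** Rolland et al. [6] characterized leaves by constant diagonal entries of the Hessian of the log-density, and Zhu et al. [7] studied the resulting sample complexity. Sanchez et al. [8] showed how to remove a leaf from the score without retraining; Lemma 3 is a coordinate-free block version of their formula. These works search over $n$ observed coordinates, whereas here one must search over all directions. For polynomial models we use the score matching estimator of Hyvärinen [9].

## 2 Setup

**Assumption 1 (Linear mixing, additive Gaussian noise).** We observe $X=HZ$, where $H\in\mathbb R^{n\times n}$ is invertible and, for an unknown DAG,
$$Z_i=f_i(Z_{pa(i)})+\mathcal E_i,\qquad \mathcal E\sim\mathcal N(0,I_n),\qquad f_i\in C^2 .$$

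Unequal noise variances can be absorbed by rescaling $Z$. A tall mixing matrix becomes square once we restrict to the span of the data.

**Graph notation.** As in [1], layer $k$ contains the nodes whose longest path to a leaf has length $k$. The largest layer index is the *depth*. We write $z_{(k)}$, $z_{\ge k}$ and $z_{>k}$ for the coordinates in the corresponding layers. Thus $f_{(k)}$ depends only on $z_{>k}$, and every node in layer $k+1$ has a child in layer $k$.

**Assumption 2 (Layer-wise nonlinearity).** For every nonzero vector $u$ supported on a layer $k+1$, we have $\partial_u^2f_{(k)}\not\equiv0$.

This follows from the *directional nonlinearity* assumed in [1], which requires $\partial_u^2f_i\not\equiv0$ for all nonzero $u$ supported on $pa(i)$. We call a model *$\lambda$-nonlinear* if $\mathbb E(\partial_u^2f_i(Z))^2\ge\lambda^2|u|^4$ for all such $i$ and $u$. Assumptions 1 and 2 hold throughout.

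**Estimators.** Let $V_k$ be the span of the columns of $H$ in layers $0,\dots,k$, and let $\Pi_k$ be the orthogonal projector onto $V_k$, with $\Pi_{-1}=0$. Then $(I-\Pi_{k-1})X$ is an injective linear function of $Z_{\ge k}$. Recovering $Z$ up to upstream layers is therefore the same as estimating these projectors.

**Scores.** Define
$$e(x)=H^{-1}x-f(H^{-1}x),\qquad U_k=\tfrac12|e_{\ge k}|^2,\qquad G_k=\nabla U_k,\qquad J_k=\nabla^2U_k .$$
Then $e(X)=\mathcal E$, the density $p_X$ is proportional to $\exp(-U_0)$, and the score is $s_X=-G_0$. For a symmetric matrix $A$, put $\Delta_A=\sum_{ij}A_{ij}\partial_i\partial_j$, so that $\Delta_AU_k=\langle A,J_k\rangle$. The standard basis is $b_1,\dots,b_n$. For a vector-valued map $g$, the symbol $\nabla g$ denotes its Jacobian matrix.

## 3 Estimation Results

We state the main theorem in Section 3.1. Section 3.2 develops the tools for its positive half, and Section 3.3 gives its negative half.

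### 3.1 Layer-wise Rates

Uniform guarantees require a quantitative form of nonlinearity.

**Definition 1 (Curvature).** The *curvature* of a model with $C^4$ mechanisms is the infimum of $\|\Delta_B^2U_k\|_{L^2(p_X)}$ over all $k$ and all $B\succeq0$ with $\operatorname{tr}B=1$ and $B\Pi_k=0$.

**Definition 2 (Model classes).** Fix an integer $q\ge2$, and let $K\ge2$ and $0<\gamma\le1$. The class $\mathcal M(n,L,q,K,\gamma)$ consists of the models of depth at most $L$ and curvature at least $\gamma$, with $C^5$ mechanisms satisfying
$$\|H\|,\|H^{-1}\|\le K,\qquad |\partial^\beta f_i(z)|\le K(1+|z|)^q\quad(|\beta|\le5).\tag{1}$$
The subclass with polynomial mechanisms is $\mathcal P(n,L,q,K,\gamma)$.

The curvature condition excludes no model: by Lemma 1 below, every model satisfying (1) has positive curvature. Theorem 5 bounds it explicitly for $\lambda$-nonlinear polynomial models.

**Definition 3 (Exponent of layer $k$).** Let $\alpha_k$ be the supremum of the numbers $\alpha$ with the following property. For every class $\mathcal P(n,L,q,K,\gamma)$, some estimator based on $N$ samples has $\|\hat\Pi_{k-1}-\Pi_{k-1}\|=O(N^{-\alpha})$ with probability at least $3/4$, uniformly over the class.

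**Theorem 1.** *For every $k\ge1$,*
$$\tfrac14\,40^{-k}\ \le\ \alpha_k\ \le\ 2^{-k/8}.$$
*The exponent on the left is attained by an algorithm whose running time, for fixed $q$ and $L$, is polynomial in $N,n,K$ and $1/\gamma$.*

Thus the worst-case sample size for accuracy $\epsilon$ at layer $k$ scales as $(1/\epsilon)^{2^{\Theta(k)}}$ when $\epsilon\to0$. Theorem 1 follows from Theorems 3 and 5.

### 3.2 Convex Identification via Score Functions

The program in [1] searches for unit vectors $v$ such that $v^\top J_0(x)v$ is constant in $x$. We replace $vv^\top$ by an arbitrary positive semidefinite matrix $A$.

The argument of [1] does not extend to this relaxation. For example, $f=\operatorname{Re}(z_1+\mathrm iz_2)^3$ is directionally nonlinear, yet its Laplacian vanishes. We use a global fact instead: $U_k$ is nonnegative, so a Liouville theorem applies.

**Lemma 1.** *Let $A\succeq0$. Suppose that $\Delta_AU_k$ is constant, or that $f\in C^4$ and $\Delta_A^2U_k\equiv0$. Then $\operatorname{range}(A)\subseteq V_k$. In particular, every model satisfying (1) has positive curvature.*

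**Theorem 2.** *For every graph and every layer $k$, the projector $\Pi_k$ is the unique solution of*
$$\max\ \operatorname{tr}A\quad\text{such that}\quad0\preceq A\preceq I,\quad\langle A,J_k(x)\rangle\text{ is constant in }x.$$

The next lemma makes this stable. It bounds the part of $A$ outside $V_k$ in terms of the variation of the constraint.

**Lemma 2.** *Let $f\in C^4$ and $0\preceq A\preceq I$, and put $B=(I-\Pi_k)A(I-\Pi_k)$. Then, at every point,*
$$|\Delta_B^2U_k|\le\sqrt n\,\|\nabla^2\Delta_AU_k\|_F .$$

Once a layer is known, both its noise and the score of the remaining layers have closed forms. No regression is needed.

**Lemma 3.** *Let $Q_k=\Pi_k-\Pi_{k-1}$. The matrix $M_k=Q_kJ_kQ_k+I-Q_k$ is constant and positive definite, and under (1) its spectrum lies in $[K^{-2},K^2]$. With $\Gamma_k=M_k^{-1/2}Q_k$, there is a linear isometry $O_k$ such that*
$$\Gamma_kG_k=O_ke_{(k)},\qquad G_{k+1}=G_k-J_k\Gamma_k^2G_k .$$

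### 3.3 Impossibility Results

Our algorithm loses a constant factor in the exponent at each layer. The following result shows that every estimator suffers a geometric loss.

**Theorem 3.** *For every $k\ge1$ there are a class $\mathcal P(n,k,q,K,\gamma)$ with $n\le9\cdot5^{k/8}$ and a constant $c>0$ with the following property. For every $N$ and every estimator, some directionally nonlinear model in the class has*
$$\mathbb P\Big(\|\hat\Pi_{k-1}-\Pi_{k-1}\|\ge c\,N^{-2^{-k/8}}\Big)\ge\tfrac38 .$$

The proof starts with two models whose top layers differ by an angle of order $\epsilon$, and whose log-densities differ by $O(\epsilon)$. We then add eight layers at the bottom and perturb the mixing matrix so that the discrepancy between the log-densities is *squared*. The top layers remain as far apart as before. After $r$ rounds the discrepancy is $O(\epsilon^{2^r})$.

Two classical ideas inspire this construction: the order-doubling iteration of Kolmogorov [10], and the decomposition of volume-preserving maps into shears [11].

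The models in Theorem 3 are wide and contain weak edges. Depth remains expensive without either feature.

**Proposition 1.** *There is an absolute constant $\lambda>0$ such that, for every $L\ge1$, there are two $\lambda$-nonlinear models with the following properties. Both have depth $L$, $3L+1$ variables, in-degree at most three and orthogonal mixing. Their top layers are orthogonal, so that $\|\Pi_{L-1}-\Pi'_{L-1}\|=1$. Yet the laws of $N\le10^{4L}$ samples are within total variation distance $1/10$.*

## 4 Algorithm for Layer Recovery

We first reduce layer recovery to score estimation for general mechanisms. We then supply the score estimator for polynomial mechanisms. Running times count real arithmetic operations.

### 4.1 Semidefinite Programming on Estimated Scores

Call a function $\hat s$ *$\eta$-accurate* if $\mathbb P(|\hat s(X)-s_X(X)|>\eta)\le\eta$. Mean squared error at most $\eta^3$ suffices. We assume nothing about the derivatives of $\hat s$, which need not even be continuous.

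**Algorithm 1 (Recovering layers and noise).**

*Input:* $\hat s$, $\eta$, a depth bound $L$, and samples $x_1,\dots,x_m$.

Set $\hat G_0=-\hat s$, $\hat\Pi_{-1}=0$, $\eta_k=\eta^{40^{-k}}$, $\theta_k=\eta_k^{1/8}$ and $D=\{0,b_1,\dots,b_n\}$. For $k=0,\dots,L$:

1. Define $\hat J_k(x)$ as the symmetric part of the matrix with columns
$$\theta_k^{-4}\big(\hat G_k(x+\theta_k^4b_j)-\hat G_k(x)\big).$$
2. Maximize $\operatorname{tr}A$, to within $\theta_k$, subject to $0\preceq A\preceq I$ and
$$|\langle A,\hat J_k(x)-\hat J_k(x_1)\rangle|\le\theta_k^3\quad\text{for all }x\in\{x_1,\dots,x_m\}+\theta_k(D+D).$$
3. Let $\hat\Pi_k$ project onto the eigenvectors of $A$ with eigenvalue above $1/2$.
4. With $\hat Q=\hat\Pi_k-\hat\Pi_{k-1}$, set $\hat\Gamma_k=(\hat Q\hat J_k(x_1)\hat Q+I-\hat Q)^{-1/2}\hat Q$.
5. Define the functions $\hat e_k=\hat\Gamma_k\hat G_k$ and $\hat G_{k+1}=\hat G_k-\hat J_k\hat\Gamma_k^2\hat G_k$. Stop if $\hat\Pi_k=I$.

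*Return* all $\hat\Pi_k$ and $\hat e_k$.

**Theorem 4.** *There are constants $C_1,C_2$, depending only on $q$ and $L$, such that the following holds on $\mathcal M(n,L,q,K,\gamma)$. Let $\delta\in(0,1)$, $R=nK/(\gamma\delta)$, $m=\lceil R^{C_1}\rceil$ and $0<\eta\le R^{-C_2}$. Let $\hat s$ be a fixed $\eta$-accurate function, and let $x_0$ be a fresh sample.*

*With probability at least $1-\delta$, Algorithm 1 finds the number of layers and their sizes exactly, and for every layer $k$,*
$$\|\hat\Pi_k-\Pi_k\|\le\eta^{40^{-(k+1)}},\qquad|\hat e_k(x_0)-O_ke_{(k)}(x_0)|\le\eta^{40^{-(k+1)}}.$$
*For fixed $q$ and $L$, the number of operations and evaluations of $\hat s$ is polynomial in $R$ and $\log(1/\eta)$.*

### 4.2 Score Matching for Polynomial Mechanisms

For a polynomial model, $s_X=\Theta\psi$, where $\psi$ lists the monomials of degree less than $2q$. Integration by parts gives
$$\Theta=-\mathbb E[\nabla\psi]^\top\,\mathbb E[\psi\psi^\top]^{-1}.$$
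We replace these expectations by averages over half of the $N$ samples. We then run Algorithm 1 with $\eta=N^{-1/4}$ on $m$ of the remaining samples.

**Theorem 5.** *There is a constant $C=C(q,L)$ such that the following hold.*

*(a) On $\mathcal P(n,L,q,K,\gamma)$, if $N\ge(nK/(\gamma\delta))^C$, then the conclusions of Theorem 4 hold with $\eta=N^{-1/4}$ and probability at least $1-2\delta$. For fixed $q$ and $L$, the running time is polynomial in $N$.*

*(b) A $\lambda$-nonlinear polynomial model of depth at most $L$ that satisfies (1), with $\lambda\le1$, has curvature at least $(\lambda/(nK))^C$.*

At fixed degree and depth, every such model can therefore be disentangled to accuracy $\epsilon$ with time and samples polynomial in $n,K,1/\lambda$ and $1/\epsilon$, however dense its graph.

## 5 Discussion

At fixed depth, recovering the layers is no harder than estimating the score, up to polynomial losses. As the depth grows, the optimal exponent of convergence decays geometrically. Identifiability, even with a parametric model and curvature bounded below, therefore does not guarantee that high layers can be estimated well.

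The results are theoretical, and we report no simulations. We have not optimized the bases $40$ and $2^{1/8}$, and the polynomials in Theorems 4 and 5 have large degree. For nonparametric mechanisms, Theorem 4 inherits the cost of the chosen score estimator.

Two questions remain open. The first is whether Theorem 3 holds with a number of variables linear in the depth. The second is the optimal rate for fixed $\lambda>0$, where Proposition 1 gives only a singly exponential lower bound.

## A Proofs for Convex Identification

Let $W_k$ consist of the rows of $H^{-1}$ in layer $k$. For $v,v'\in V_k$ we have $\partial_ve_{>k}=0$ and $\partial_ve_{(k)}=W_kv$. Hence
$$\partial_vU_k=e_{(k)}\cdot W_kv,\qquad\partial_v\partial_{v'}U_k=W_kv\cdot W_kv'.\tag{2}$$

### A.1 Proof of Lemma 1

Fix $x$ and put $\phi(y)=U_k(x+A^{1/2}y)\ge0$. Under either hypothesis $\phi$ is biharmonic; in the first case it is a quadratic plus a harmonic function. By the mean value formula for biharmonic functions, its average over the ball of radius $r$ about the origin is
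$$\phi(0)+\frac{r^2}{2(n+2)}\Delta\phi(0).$$
Since $\phi\ge0$, the average of $|\phi|$ is $O(r^2)$. So $\phi$ is a tempered distribution, and $\Delta^2\phi=0$ forces its Fourier transform to be supported at the origin. It is therefore a polynomial, and the growth bound gives degree at most two.

Take $v\in\operatorname{range}(A)$, put $u=H^{-1}v$, and regard all functions as functions of $z$. We have shown that $U_k$ is quadratic on every line parallel to $u$. We claim that each $e_i$ in layers $\ge k$ is affine on all these lines.

Suppose that $F=\frac12\sum_{j\in S}e_j^2$ is quadratic on these lines, and choose $i\in S$ with no child in $S$. Then
$$F(z+b_i)-F(z)=e_i(z)+\tfrac12,$$
so $e_i$ is a polynomial of degree at most two on each line. As $e_i^2\le2F$, it is affine there. Hence $F-\frac12e_i^2$ is again quadratic on the lines, and the claim follows by induction on $|S|$.

Suppose now that $v\notin V_k$, and let $j>k$ be the highest layer with $u_{(j)}\ne0$. Since $f_{(j-1)}$ depends only on $z_{\ge j}$, the claim gives
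$$0=\partial_u^2f_{(j-1)}=\partial_{u_{(j)}}^2f_{(j-1)}.$$
This contradicts Assumption 2.

Finally, under (1) all moments of $X$ are finite, so $\|\Delta_B^2U_k\|_{L^2}$ is continuous on the compact set of matrices in Definition 1. It cannot vanish there. Otherwise positivity of $p_X$ would give $\Delta_B^2U_k\equiv0$, hence $\operatorname{range}(B)\subseteq V_k\cap V_k^\perp$ and $B=0$. ∎

### A.2 Proof of Theorem 2

By (2), $\Pi_k$ is feasible. By Lemma 1, every feasible $A$ has range in $V_k$, so $A\preceq\Pi_k$. The traces agree only if $A=\Pi_k$. ∎

### A.3 Proof of Lemma 2

Write $A=A_0+C+B$, where $A_0=\Pi_kA\Pi_k$ and $C$ collects the two off-diagonal blocks. By (2), any fourth derivative of $U_k$ with two directions in $V_k$ vanishes. Thus $\Delta_C^2U_k=0$ and $(\Delta_B-\Delta_C)\Delta_{A_0}U_k=0$. The operators commute, so
$$(\Delta_B-\Delta_C)\Delta_AU_k=(\Delta_B^2-\Delta_C^2)U_k=\Delta_B^2U_k .$$
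The left side is $\langle B-C,\nabla^2\Delta_AU_k\rangle$, and $\|B-C\|_F\le\|A\|_F\le\sqrt n$. ∎

### A.4 Proof of Lemma 3

Put $W=W_kQ_k$. By (2), $Q_kG_k=W^\top e_{(k)}$ and $Q_kJ_kQ_k=W^\top W$.

Let $H_{(k)}$ denote the columns of $H$ in layer $k$. For $v\in\operatorname{range}(Q_k)$ we have $v-H_{(k)}Wv\in V_{k-1}$, so $v=Q_kH_{(k)}Wv$. Hence
$$|v|/\|H\|\le|Wv|\le\|H^{-1}\|\,|v|.$$
This proves the statements about $M_k$. Counting dimensions shows that $W$ has full row rank.

The singular value decomposition of $W$ now shows that $O_k=\Gamma_kW^\top$ is an isometry. We have $\Gamma_kG_k=\Gamma_kQ_kG_k=O_ke_{(k)}$. Therefore $U_{k+1}=U_k-\frac12|\Gamma_kG_k|^2$. Since $\Gamma_k$ is symmetric, differentiating gives the formula for $G_{k+1}$. ∎

## B Proofs for Impossibility

### B.1 Proof of Theorem 3

We work in the ring $\mathcal R=\mathbb R[x][[\epsilon]]$ of formal power series in $\epsilon$ with polynomial coefficients. Composition of maps with entries in $\mathcal R$ is well defined and obeys the chain rule. We will truncate all series at the end, so convergence is never needed.

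A *pair* on $\mathbb R^n$ consists of the following data:

- an ordered partition of the coordinates into blocks;
- mechanisms $f,f'\in\mathcal R^n$, each component depending only on earlier blocks, with $f'\equiv f\pmod\epsilon$;
- a matrix $S$ with entries in $\mathbb R[\epsilon]$, with $\det S=1$ and $S\equiv I\pmod\epsilon$.

We also require that, at $\epsilon=0$, the mechanisms satisfy Assumption 2 for consecutive blocks. The blocks are then the layers at $\epsilon=0$, with the first block on top. Put
$$e(x)=x-f(x),\qquad e'(x)=Sx-f'(Sx),\qquad U=\tfrac12|e|^2,\qquad U'=\tfrac12|e'|^2 .$$
By triangularity, $e$ and $e'$ have Jacobian determinant one and have inverses in $\mathcal R^n$.

Fix $\omega=\epsilon^a$ with $a\ge1$. We say that the pair has *defect* $\xi\in\mathcal R^n$ if
$$U'\equiv U+\omega\,\xi\cdot\nabla U\pmod{\omega^2}.$$
We need three supplementary lemmas.

**Lemma 4.** *If $U'\equiv U\pmod\omega$, then the pair has a defect $\xi$ with $\operatorname{div}\xi\equiv0\pmod\omega$.*

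*Proof.* The map $\Psi=e'\circ e^{-1}$ has Jacobian determinant one, is the identity modulo $\epsilon$, and satisfies $|\Psi(y)|^2\equiv|y|^2\pmod\omega$.

Suppose that $\Psi\equiv\mathrm{id}+\epsilon^j\zeta\pmod{\epsilon^{j+1}}$, where $\zeta$ is a polynomial vector field and $1\le j<a$. Comparing coefficients of $\epsilon^j$ gives $\operatorname{div}\zeta=0$ and $y\cdot\zeta=0$. The formal flow
$$F=\sum_{l\ge0}\frac{(-\epsilon^j)^l}{l!}(\zeta\cdot\nabla)^l\,\mathrm{id}$$
therefore has Jacobian determinant one and preserves $|y|^2$. Replacing $\Psi$ by $F\circ\Psi$ leaves $|\Psi|^2$ and the determinant unchanged, and makes $\Psi$ the identity modulo $\epsilon^{j+1}$.

After finitely many steps, $\Psi\equiv\mathrm{id}\pmod\omega$. Write $e^{-1}\circ\Psi\circ e=\mathrm{id}+\omega\xi$. Then
$$U'=U\circ(\mathrm{id}+\omega\xi),\qquad\det(I+\omega\nabla\xi)=1.$$
Expanding both identities modulo $\omega^2$ proves the lemma. ∎

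The next lemma moves part of the defect into new downstream variables.

**Lemma 5.** *Suppose that a pair on $\mathbb R^n$ has defect $\xi$. Let $B\in\mathbb R^{n\times r}$ and $g\in\mathcal R^r$. Then there is a pair in the variables $(x,c,t,d)\in\mathbb R^n\times\mathbb R\times\mathbb R^r\times\mathbb R$, with two new final blocks $\{c\}$ and $\{t,d\}$, whose linear map and defect are*
$$S_+(x,c,t,d)=\big(S(x-\omega Bt),c,t,d\big),\qquad\xi_+=\big(\xi-Bg,\ 0,\ \nabla g\,B(t-g),\ 0\big).$$

*Proof.* Let $h(x)=|x|^2$ and $\tilde h=h+\omega\,\xi\cdot\nabla h$. Define
$$\bar U=U+\tfrac12(c-h)^2,\qquad\bar U'=U'+\tfrac12(c-\tilde h)^2,\qquad\kappa=\nabla g\,\xi-B^\top\nabla_x\bar U .$$
Then $\bar U'\equiv\bar U+\omega\,\xi\cdot\nabla_x\bar U\pmod{\omega^2}$.

In the first model, give $c,t,d$ the mechanisms $h(x)$, $g(x)$ and $c^2$. In the second, put $\tilde x=x-\omega Bt$ and use
$$\tilde h(\tilde x),\qquad g(\tilde x)+\omega\kappa(\tilde x,c),\qquad c^2 .$$
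These are admissible because $\tilde x$ is $S^{-1}$ times the old latent variables of the second model. The mechanisms $|x|^2$ and $c^2$ supply Assumption 2 for the new blocks. So this is a pair.

Put $w=t-g(x)$. Then
$$\begin{aligned}U_+&=\bar U(x,c)+\tfrac12|w|^2+\tfrac12(d-c^2)^2,\\ U_+'&=\bar U'(\tilde x,c)+\tfrac12|t-g(\tilde x)-\omega\kappa(\tilde x,c)|^2+\tfrac12(d-c^2)^2.\end{aligned}$$
Modulo $\omega^2$,
$$\begin{aligned}U_+'-U_+&\equiv\omega\big[(\xi-Bt)\cdot\nabla_x\bar U+w\cdot(\nabla g\,Bt-\kappa)\big]\\&=\omega\big[(\xi-Bg)\cdot(\nabla_x\bar U-\nabla g^\top w)+(\nabla g\,Bw)\cdot w\big],\end{aligned}$$
where we substituted $t=g+w$ and the definition of $\kappa$. Since $\nabla_xU_+=\nabla_x\bar U-\nabla g^\top w$ and $\nabla_tU_+=w$, the defect is as stated. ∎

**Lemma 6.** *If $U'\equiv U\pmod\omega$ on $\mathbb R^n$, then four applications of Lemma 5 give a pair on $\mathbb R^{5n+8}$ with $U'\equiv U\pmod{\omega^2}$.*

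*Proof.* Take $\xi$ from Lemma 4 and apply Lemma 5 with $B=I$ and $g=\xi$. With $w=t-\xi(x)$, the new pair satisfies
$$U'-U\equiv\omega\,w^\top M(x)w\pmod{\omega^2},\tag{3}$$
where $M$ is the traceless symmetric part of $\nabla\xi$. The trace can be dropped because $\operatorname{div}\xi\equiv0\pmod\omega$.

We split this quadratic form into three pieces. Index the coordinates of $w$ by $\mathbb Z/n$. Let $\Sigma_1$ flip the sign of coordinate $0$, and let $\Sigma_2,\Sigma_3$ be the permutation matrices of $i\mapsto-i$ and $i\mapsto1-i$. These symmetric involutions generate the cyclic shift and all sign flips. Hence only scalar matrices commute with all three.

On symmetric matrices, the self-adjoint operator $\mathcal T(Y)=\sum_j(Y-\Sigma_jY\Sigma_j)$ satisfies
$$\langle Y,\mathcal TY\rangle=\tfrac12\sum_j\|Y-\Sigma_jY\Sigma_j\|_F^2 .$$
Its kernel consists of the scalar matrices, so its range consists of the traceless ones. We can thus write $M(x)=\mathcal T(Y(x))$ with entries in $\mathcal R$. Put
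$$E_j=\tfrac12(I+\Sigma_j),\qquad M_j=4E_jY(I-E_j).$$
Then
$$w^\top Mw=\sum_{j=1}^3w^\top M_jw,\qquad E_jM_j=M_j,\qquad M_jE_j=0 .$$

Let $\iota$ be the inclusion of the coordinates $t$ into the current space. By (3), the pair has defect $\sum_j\iota M_jw$. For $j=1,2,3$ in turn, apply Lemma 5 with
$$B=\iota E_j,\qquad g=M_j(x)\,(t-\xi(x)).$$
Here $Bg=\iota M_jw$ and $\nabla g\,B=M_jE_j=0$. Each application therefore removes one summand and creates no new defect, so the final defect is zero. Each of the four applications adds $n+2$ variables. ∎

*Proof of Theorem 3.* **Construction.** Start from the pair on $\mathbb R^2$ with blocks $\{1\},\{2\}$ and
$$f=f'=(0,x_1^2),\qquad Sx=(x_1+\epsilon x_2,\ x_2).$$
Let $r=\lfloor(k-1)/8\rfloor$ and $a=2^r$. Applying Lemma 6 $r$ times gives $8r+2$ blocks, $4\cdot5^r-2$ variables, and $U'\equiv U\pmod{\epsilon^a}$.

Append $k-8r-1\le7$ single-node blocks. In both models, each new mechanism is the squared norm of all previous observed coordinates. This leaves $U'-U$ unchanged and makes the depth $k$.

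Delete all terms of order at least $\epsilon^a$ from $f$ and $f'$. Choose an even $q\ge4$ larger than every remaining degree. In both models, add $\epsilon^a|z_{>j}|^q$ to each mechanism in layer $j<k$. These changes preserve the congruence. For every real $\epsilon>0$ we now have two directionally nonlinear polynomial models, with mixing matrices $I$ and $S^{-1}$, whose layers are the blocks.

**Membership in a fixed class.** As $\epsilon\to0$, both models converge coefficientwise to one model with the same layers. It satisfies Assumption 2, so its curvature is positive by Lemma 1. In each model, $\Pi_j$ is continuous in $\epsilon$, and $\mathbb E(\Delta_B^2U_j)^2$ is continuous in $(B,\epsilon)$. By compactness, both models lie in a fixed class $\mathcal P(n,k,q,K,\gamma)$ for all small $\epsilon$.

**Separation.** The top layer is the first latent coordinate, so $I-\Pi_{k-1}$ projects onto the first row of $H^{-1}$. In the first model this row is $(1,0,\dots,0)$. In the second it is $(1,\epsilon,O(\epsilon),\dots,O(\epsilon))$, because Lemma 5 does not change existing entries of $S$. Hence $\|\Pi_{k-1}-\Pi'_{k-1}\|\ge\epsilon/2$ for small $\epsilon$.

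**Closeness.** The densities are $p=(2\pi)^{-n/2}\exp(-U)$ and $p'=(2\pi)^{-n/2}\exp(-U')$. The difference $U'-U$ is $\epsilon^a$ times a polynomial in $(x,\epsilon)$, and every fixed moment of either density is bounded for small $\epsilon$. Thus
$$\int(\sqrt p-\sqrt{p'})^2\le\frac14\int(p+p')(U-U')^2\le C\epsilon^{2a}.$$
The laws of $N$ samples are therefore within total variation distance $(CN\epsilon^{2a})^{1/2}$.

Take $\epsilon=c_0N^{-1/(2a)}$, with $c_0$ small enough that this distance is at most $1/4$ and the preceding estimates apply. No estimate is within less than $\epsilon/4$ of both projectors. So under one of the models, the error is at least $\epsilon/4$ with probability at least $3/8$. Finally, $2a=2^{r+1}\ge2^{k/8}$. ∎

### B.2 Proof of Proposition 1

Put $\kappa=1/100$, $\vartheta_j=\frac\pi2\kappa^{j-1}$ and $h(t)=\kappa^2\cos t$. For triples $Y_j=(A_j,B_j,C_j)$, define
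$$A_j'=A_j\cos\vartheta_j+B_j\sin\vartheta_j,\qquad B_j'=-A_j\sin\vartheta_j+B_j\cos\vartheta_j,$$
$$g_j=\cot\vartheta_{j+1}\,\big(h(A_j')-h(A_j)\big),\qquad\phi_j=\cos A_j+\cos B_j+\cos C_j .$$
Let $Y_1\sim\mathcal N(0,I_3)$. For $j<L$, given the past, let
$$Y_{j+1}\sim\mathcal N\big((h(A_j),g_j,\phi_j),I_3\big).$$
A last variable $T$ is conditionally Gaussian with unit variance. Its mean is $h(A_L)$ in the first model and $h(A_L')$ in the second. We observe $X=(Y_1,\dots,Y_L,T)$.

The latent variables of the first model are $A_j$, $(B_j\pm C_j)/\sqrt2$ and $T$. Those of the second are $A_j'$, $(B_j'\pm C_j)/\sqrt2$ and $T$. Both mixings are orthogonal, so the noise remains standard Gaussian. The conditional means of $A'_{j+1}$ and $B'_{j+1}$ are
$$\cos\vartheta_{j+1}\,h(A_j')\qquad\text{and}\qquad\tilde g_j=\cos\vartheta_{j+1}\,g_j-\sin\vartheta_{j+1}\,h(A_j).$$
In particular, $A_j'$ is the only parent of $A'_{j+1}$.

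**Nonlinearity.** Since $\cot\vartheta_{j+1}\le1/(\kappa\vartheta_j)$, we have
$$|g_j|\le\kappa|Y_j|,\qquad\|\nabla^2g_j\|,\ \|\nabla^2\tilde g_j\|\le\kappa(3+|Y_j|).$$
The first bound gives $\|Y_{j+1}\|_{L^2}\le\kappa\|Y_j\|_{L^2}+6$, so $\|Y_j\|_{L^2}\le12$. Both Hessians therefore have $L^2$ norm at most $0.15$.

For a standard Gaussian $W$ and any $\mu$,
$$\operatorname{Var}\cos(\mu+W)\ge\tfrac12(1-\mathrm e^{-1})^2>\tfrac3{16}.$$
The coordinates of $Y_j$ are conditionally independent given the past. Thus, for a unit vector $u$,
$$\mathbb E(\partial_u^2\phi_j)^2\ge\tfrac3{16}\sum_iu_i^4\ge\tfrac1{16}.$$
So the mechanisms $(g_j\pm\phi_j)/\sqrt2$ and $(\tilde g_j\pm\phi_j)/\sqrt2$ have second directional derivatives of norm at least $0.1/\sqrt2$. The same variance bound covers the single-parent mechanisms. Both models are $\lambda$-nonlinear with $\lambda=10^{-5}$.

**Layers.** In the first model, $A_j$ lies in layer $L+1-j$, and the other two variables with index $j$ lie in layer $L-j$. The second model has the same graph. The top layers are $A_1$ and $A_1'=B_1$, which are orthogonal coordinates of $X$.

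**Closeness.** The distributions differ only in the conditional law of $T$. Their Kullback–Leibler divergence is
$$\tfrac12\mathbb E\big(h(A_L)-h(A_L')\big)^2\le72\kappa^4\vartheta_L^2\le\kappa^{2L}/50 .$$
Pinsker's inequality completes the proof. ∎

## C Analysis of the Algorithm

Below, $P$ denotes a quantity of the form $R^{C(q,L)}$ that may change from line to line. Its exponent never depends on $C_2$, which is chosen last.

By (1) and induction over the layers, every fixed moment of $|X|$ is at most $P$. Also $\|\nabla^jU_k(x)\|_F\le P(1+|x|)^{2q}$ for $j\le5$.

### C.1 Proof of Theorem 4

We define three events, each of probability at least $1-\delta/3$, and then argue deterministically.

**First event.** Regard $T=\nabla^4U_k$ as a vector, so that $\Delta_B^2U_k=\langle T,B\otimes B\rangle$. For $B\succeq0$ we have $|B\otimes B|\le(\operatorname{tr}B)^2$. The sample average of $TT^\top$ has mean squared Frobenius error at most $P/m$, with $P$ independent of $m$.

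Fix $C_1$ so that, by Chebyshev's inequality, this error is at most $\gamma^2/2$ for all $k$ with probability at least $1-\delta/3$. On that event,
$$\max_{1\le l\le m}|\Delta_B^2U_k(x_l)|\ge\tfrac\gamma2(\operatorname{tr}B)^2\quad\text{whenever }B\succeq0,\ B\Pi_k=0.\tag{4}$$

**Second event.** By Markov's inequality, $|x_l|\le P$ for all $0\le l\le m$ with probability at least $1-\delta/3$. On that event, derivatives of $U_k$ up to order five are at most $P$ within distance one of these points.

**Third event.** Define deterministic sets of shifts by $\Omega_{L+1}=\{0\}$ and
$$\Omega_k'=\Omega_{k+1}\cup\theta_k(D+D),\qquad\Omega_k=\Omega_k'+\theta_k^4D .$$
The set $\Omega_0$ has at most $P$ elements, each of length at most $(L+3)\theta_L\le1$. For any shift $h$, the total variation distance between $X+h$ and $X$ is at most $|h|\,\mathbb E|s_X(X)|\le P|h|$.

A union bound gives $|\hat G_0-G_0|\le\eta$ on every set $x_l+\Omega_0$, except with probability $P(\eta+\theta_L)$. This is at most $\delta/3$ for large $C_2$.

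**Induction.** On the three events, we prove that
$$|\hat G_k-G_k|\le\eta_k\ \text{ on every }x_l+\Omega_k,\qquad\|\hat\Pi_{k-1}-\Pi_{k-1}\|\le\eta_k .\tag{5}$$
This holds for $k=0$. Assume it for $k$, and write $\theta=\theta_k$, so that $\eta_k=\theta^8$.

Taylor's theorem gives $\|\hat J_k-J_k\|_F\le P\theta^4$ on $x_l+\Omega_k'$. For large $C_2$, equation (2) then shows that $\Pi_k$ is feasible in Step 2. Likewise, the computed matrix $A$ satisfies
$$|\Delta_AU_k(x)-\Delta_AU_k(x_1)|\le2\theta^3$$
at all constraint points. Second differences with step $\theta$ give $\|\nabla^2\Delta_AU_k(x_l)\|_F\le P\theta$ for $1\le l\le m$.

Let $a=\operatorname{tr}((I-\Pi_k)A)$. Lemma 2 and (4) imply $a\le P\theta^{1/2}$. Since $A^2\preceq A$ and $\operatorname{tr}A\ge\operatorname{tr}\Pi_k-\theta$,
$$\|A-\Pi_k\|_F^2\le\operatorname{tr}A-2(\operatorname{tr}A-a)+\operatorname{tr}\Pi_k\le2a+\theta .$$
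The matrix $\hat\Pi_k$ is a nearest orthogonal projector to $A$ in Frobenius norm. Hence $\|\hat\Pi_k-\Pi_k\|_F\le P\theta^{1/4}$.

The spectral bounds in Lemma 3 now give $\|\hat\Gamma_k-\Gamma_k\|\le P\theta^{1/4}$. By the identities in that lemma, the errors of $\hat e_k$ and $\hat G_{k+1}$ on $x_l+\Omega_{k+1}$ are also at most $P\theta^{1/4}$. For large $C_2$,
$$P\theta^{1/4}\le\theta^{1/5}=\eta_{k+1}<1 .$$
This proves (5) for $k+1$ and both error bounds. Orthogonal projectors at distance less than one have equal rank, so the layer sizes and the stopping time are correct.

**Running time.** One evaluation of $\hat G_k$ uses at most $(n+1)^k$ evaluations of $\hat s$. Each semidefinite program has at most $P$ constraints, with coefficients bounded by $P$. Its feasible set is bounded and contains a ball of radius $\theta^3/P$ around a small multiple of $I$. The ellipsoid method therefore solves it to accuracy $\theta$ in time polynomial in $R$ and $\log(1/\eta)$. ∎

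### C.2 Proof of Theorem 5

For a polynomial $\phi$, let $\|\phi\|_c$ be the Euclidean norm of its coefficients. We first show that
$$\|\phi\|_c\le(nK)^{C(q,L)}\,\|\phi\|_{L^2(p_X)}\qquad(\deg\phi\le2q).\tag{6}$$
For polynomials of bounded degree, Hermite expansion shows that the coefficient norm and the standard Gaussian $L^2$ norm agree up to factors polynomial in $n$. By (1), the coefficients of $e$ are therefore at most $(nK)^C$.

The polynomial $\tilde\phi=\phi\circ e^{-1}$ has degree at most $2q^{L+1}$, and its Gaussian norm equals $\|\phi\|_{L^2(p_X)}$. This bounds $\|\tilde\phi\|_c$. Expanding $\phi=\tilde\phi\circ e$ gives (6).

**(a)** By (6), $\mathbb E[\psi\psi^\top]\succeq I/P$. By Chebyshev's inequality, with probability at least $1-\delta$ both sample averages in Section 4.2 have error at most $P/\sqrt N$. For large $C$, it follows that $\|\hat\Theta-\Theta\|\le P/\sqrt N$ and
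$$\mathbb E|\hat s(X)-s_X(X)|^2\le P/N\le N^{-3/4}.$$
So $\hat s$ is $N^{-1/4}$-accurate. Apply Theorem 4 conditionally on the first half of the sample. The score estimate requires only a linear system of size $n^{O(q)}$.

**(b)** In this part, $P$ denotes $(nK)^{C(q,L)}$. Take $k$ and $B$ as in Definition 1, and put $\rho=\|\Delta_B^2U_k\|_{L^2}$. By Lemma 1, $\rho>0$, and we may assume $\rho\le1$. By (6),
$$|\mathbb E\Delta_B^jU_k(X)|\le P\rho\qquad(2\le j\le q).$$

Let $Y\sim\mathcal N(0,B)$ be independent of $X$, and put $\tau=\rho^{-1/(2q)}\ge1$. For $0\le t\le\tau$,
$$\mathbb EU_k(X+tY)=\sum_{j=0}^q\frac{t^{2j}}{2^jj!}\,\mathbb E\Delta_B^jU_k(X)\le P\tau^2 .$$
For a node $i$ in layers $\ge k$, the map $t\mapsto e_i(X+tY)$ is thus an $L^2$-valued polynomial of degree at most $q$, bounded by $P\tau$ on $[0,\tau]$. Interpolation at $q+1$ equally spaced points shows that its second derivative at zero has norm at most $P/\tau$.

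That derivative is $-\partial_u^2f_i(Z)$, where $u=H^{-1}Y$. By $\lambda$-nonlinearity and Jensen's inequality,
$$\mathbb E|u_{pa(i)}|^2\le P/(\lambda\tau).$$
Every node in layers $>k$ is a parent of some such $i$. Moreover, $|Y|=|(I-\Pi_k)Hu|\le K|u_{>k}|$. Summing over $i$ gives
$$1=\mathbb E|Y|^2\le P/(\lambda\tau).$$
Hence $\rho\ge(\lambda/P)^{2q}$. ∎
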